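# The Preference Model Hidden in DDRO: Minimax Rates for Aligning k-Gram Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Density Ratio Optimization (DDRO) replaces an explicit preference model by the assumption that the reference policy is a mixture of preferred and unpreferred distributions, with weights $t$ and $1-t$. We study how far its $n^{-1/2}$ guarantee can be improved for a single prompt and position-dependent $k$-gram models with length $T$ and vocabulary size $V$. When the reference and the target are both $k$-gram models, the mixture assumption is itself a preference model: the annotator is a noisy AND of local checks. This yields KL error $O(\sqrt{\log(2T/m)/(tmn)})$, where $m$ is the smallest positive reference probability of a $k$-gram. For the uniform reference, $t=1/2$ and $T\ge\max\{n,2k\}$, the minimax squared Hellinger risk is $\min\{1,\sqrt{V^k\log T/n}\}$ up to absolute constants. The logarithmic dependence on length is fragile. In the same regime with $V$ and $k$ fixed, allowing the target to lie within squared Hellinger distance $\varepsilon\le1/2$ of a $k$-gram model adds $\Theta(1/\log(1/\varepsilon))$ to this rate. For fixed $\varepsilon$, logistic DDRO can incur error of this order even with infinite data and any window $k=o(T)$.

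## 1 Introduction

Binary feedback on single responses is a convenient signal for aligning language models. Higuchi and Suzuki (2025) proposed DDRO for such data. They assume that

$$p_{\rm ref}=t\,p^++(1-t)\,p^-,$$

where $p^+$ and $p^-$ are the laws of preferred and unpreferred responses, and they fit $p^-/p^+$ with a Bregman loss. Their Theorem 4.1 bounds the error by a Rademacher term, typically of order $n^{-1/2}$, plus a misspecification term. No Bradley–Terry model is needed.

This guarantee raises three questions. Is $n^{-1/2}$ necessary for a natural class of language models? How does the error depend on the response length? How small is the misspecification term when the architecture can almost represent $p^+$?

We answer these questions for policies with a finite context window. The answers all come from the inequality $p^+\le p_{\rm ref}/t$. It must hold for every response, including one chosen to collect all the changes made at different positions, so few positions can change appreciably.

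We make three contributions, all for a single prompt.

1. **Structural Contribution.** For a $k$-gram reference, a target satisfying the mixture assumption is a $k$-gram model exactly when the annotator is a noisy AND of checks on $k$ consecutive tokens.
2. **Methodological Contribution.** A convex density ratio estimator learns every such target from a number of samples logarithmic in $T$, for fixed $t$, $m$ and accuracy. The reference need not be stationary or mixing.
3. **Theoretical Contribution.** For the uniform reference and $t\le1/2$, we prove lower bounds for all estimators that use both kinds of feedback. They are sharp for $t=1/2$ and $T\ge\max\{n,2k\}$. With $V$ and $k$ fixed, they also give the sharp dependence on $t$ and on misspecification whenever the resulting rate is below $T/n$.

Section 2 reviews known guarantees. Section 3 gives the structural result and the estimator. Section 4 states the error bounds and their consequences for DDRO, and Section 5 concludes. Proofs are in the appendices.

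## 2 Related Work: Limitations of Existing Guarantees

The bound of Higuchi and Suzuki (2025) contains $m_+^{-2}$, where $m_+$ is the smallest positive probability of a whole response under $p^+$. For a target with full support, this factor is exponential in $T$. Takahashi et al. (2026) remove it by fitting the bounded ratio $p^+/p_{\rm ref}$. Both theorems are upper bounds in terms of an unevaluated Rademacher complexity, so neither determines the dependence on length or whether $n^{-1/2}$ is optimal.

For general sequence models, maximum likelihood over a finite class $\mathcal H$ containing the target has squared Hellinger error $O(\log|\mathcal H|/n)$ (Foster et al., 2024). When each position has its own parameters, $\log|\mathcal H|$ is at least linear in $T$. Rohatgi et al. (2025), Xu et al. (2026) and Jiang et al. (2026) study how length interacts with misspecification. Our setting differs because the target is a mixture component of a known model, which permits learning with far fewer samples than positions. Balasundaram and Rameshwar (2026) also consider alignment of Markov models. They assume a locally decomposable reward and compare best-of-$n$ with KL-constrained optimization, whereas we derive locality and study estimation.

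## 3 Conjunctive Density Ratio Estimation

### 3.1 Problem Setting

We fix one prompt and omit it from the notation. Responses belong to $\mathcal V^T$, where $|\mathcal V|=V\ge2$. A **$k$-gram model** is a distribution

$$p(y)=\prod_{h=1}^T p_h(y_h\mid y_{h-k+1},\dots,y_{h-1}),$$

with nonpositive indices omitted. The tables $p_h$ are arbitrary and may depend on $h$. Thus every network that sees only the position and the last $k-1$ tokens is a $k$-gram model.

The **gram** of $y$ at position $h$ is $e_h(y)=(h;y_{h-k+1},\dots,y_h)$. Let $\mu_e$ be the reference probability that gram $e$ occurs, and put

$$\mathcal E=\{e:\mu_e>0\},\qquad m=\min_{e\in\mathcal E}\mu_e,\qquad N=V^k,\qquad L=\log(1/t).$$

We take $k\le T$. Then $|\mathcal E|\le T/m$, and $m=1/N$ for the uniform reference.

**Assumption 3.1 (Assumption on Reference Distribution).** The reference is a known $k$-gram model, and $p_{\rm ref}=tp^++(1-t)p^-$ for some $t\in(0,1)$.

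The mixture condition is Assumption 3.2 of Higuchi and Suzuki (2025). It says that an annotator approves a reference response $y$ with probability $\eta(y)=tp^+(y)/p_{\rm ref}(y)$. We observe $n$ independent samples from each of $p^+$ and $p^-$.

We measure error by $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, which is at most $\mathrm{KL}(p\|q)$. The DDRO theorem uses $\sum_yp^+(y)(p(y)-p^+(y))^2$. That quantity is at most $4H^2(p,p^+)$, so our upper bounds transfer to it. It is unsuitable for lower bounds with long responses, since a uniform reference already has error at most $V^{-2T}/t^2$.

The proof of the DDRO theorem first bounds the Bregman loss, and our lower bounds do apply to that. For the logistic generator and $t=1/2$, the loss normalized to vanish at $p^+$ is

$$\mathcal L_{\rm Breg}(p)=\mathrm{KL}(p^+\|p)+\mathrm{KL}(p^-\|2p_{\rm ref}-p)\ \ge\ H^2(p,p^+)\qquad(p\le2p_{\rm ref}).\tag{1}$$

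### 3.2 The Hidden Preference Model

**Proposition 3.2.** Under Assumption 3.1, $p^+$ is a $k$-gram model if and only if there are numbers $\kappa_e\in[0,1]$ such that

$$\eta(y)=\prod_{h=1}^T\kappa_{e_h(y)}\qquad\text{whenever }p_{\rm ref}(y)>0.$$

Appendix A contains the proof. The annotator behaves as if it ran an independent check on each gram and approved only when all checks passed. This is a noisy AND in the sense of Pearl (1988). For $k=T$ it is no restriction. For $k\ll T$, realizability imposes a specific model of human judgment.

### 3.3 The Proposed Estimator

For $\theta\in[0,\infty)^{\mathcal E}$, define

$$\theta(y)=\sum_h\theta_{e_h(y)},\qquad Z(\theta)=\mathbb E_{p_{\rm ref}}e^{-\theta(y)},\qquad p_\theta(y)=\frac{p_{\rm ref}(y)e^{-\theta(y)}}{Z(\theta)}.$$

Each $p_\theta$ is a $k$-gram model. Let $\hat\pi_e$ be the fraction of preferred samples containing $e$. For $r>0$, choose

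$$\hat\theta\in\arg\min_{\theta\ge0}\ \sum_{e\in\mathcal E}\bigl(\sqrt{\hat\pi_e}+r\bigr)^2\theta_e+\log Z(\theta).\tag{2}$$

The objective is convex, and one forward–backward pass computes its value and gradient. It uses neither $t$ nor the unpreferred samples.

**Related work on sparse density ratios.** Program (2) is KLIEP (Sugiyama et al., 2007) with a weighted $\ell_1$ penalty. Liu et al. (2017) analyze penalized KLIEP for Markov networks whose difference is assumed sparse. Here no sparsity is assumed. The first step of our analysis is the basic inequality for regularized maximum entropy of Dudík et al. (2007). The main new step is Lemma B.1, which controls the penalty by counting both the first and the last failed check. Our packing arguments follow the theory of $\ell_1$ balls (Donoho and Johnstone, 1994; Raskutti et al., 2011).

## 4 Theoretical Analysis

Throughout, $c$ and $C$ are positive constants whose values may change. They are absolute unless we indicate otherwise.

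### 4.1 Estimation error bound

**Theorem 4.1.** Suppose that Assumption 3.1 holds and $p^+$ is a $k$-gram model. For $\delta\in(0,1)$, take $r=\sqrt{\log(2T/(m\delta))/n}$ in (2). With probability at least $1-\delta$,

$$\mathrm{KL}(p^+\|p_{\hat\theta})\le4(1-t)\sqrt{\frac{\log(2T/(m\delta))}{t\,m\,n}}.$$

The proof is in Appendix B. The number of parameters grows linearly with $T$, but the bound grows only as $\sqrt{\log T}$.

### 4.2 Minimax lower bound

Let $\mathcal P_\varepsilon$ consist of all distributions $p^+\le p_{\rm ref}/t$ such that $H^2(p^+,q)\le\varepsilon$ for some $k$-gram model $q$. Define

$$\mathfrak M(\varepsilon)=\inf_{\hat p}\sup_{p^+\in\mathcal P_\varepsilon}\mathbb E\,H^2(\hat p,p^+).$$

The estimator knows $p_{\rm ref},t,k,\varepsilon$, sees both samples, and may output any distribution.

**Theorem 4.2.** Let the reference be uniform, $t\le1/2$, and $B=\lfloor T/k\rfloor\ge2$. Then

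$$\mathfrak M(0)\ge c\min\left\{1,\ \frac{BN}{n},\ L\sqrt{\frac Nn\log\Bigl(e+\frac BL\sqrt{\frac Nn}\Bigr)}\right\}.$$

The bound remains true when targets are restricted to $t^{1+N/2}\le\eta\le t^{1/2}$.

**Corollary 4.3.** For the uniform reference, $t=1/2$ and $T\ge\max\{n,2k\}$,

$$\mathfrak M(0)\asymp\min\left\{1,\sqrt{\frac{V^k\log T}{n}}\right\},$$

with absolute constants. Estimator (2) attains this rate.

Shorter responses are also covered. For the uniform reference and $t=1/2$, the two theorems differ by at most a factor $C\sqrt{\log(TN)}$ whenever $B\ge2$ and $n\le B^2N$. At the other extreme, $t=V^{-T}$ makes the mixture assumption vacuous, and Theorem 4.2 gives $c\min\{1,BN/n\}$. The mixture assumption is therefore what reduces the dependence on length from linear to logarithmic.

The factor $1/t$ in Theorem 4.1 is needed for some references.

**Example 4.4.** For integers $D\ge K\ge4$ with $D$ even, there is a bigram reference with $T=3K$ and $m=1/(3D)$ such that, for $t=1/(25K)$, we have $\mathfrak M(0)\ge c$ whenever $n\le c/(tm)$.

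Appendix C proves these three statements.

### 4.3 The price of misspecification

We next allow the target to be only approximately a $k$-gram model. The mixture assumption still holds exactly.

**Theorem 4.5.** Let the reference be uniform, $t\le1/2$, $T\ge2k$ and $0\le\varepsilon\le1/2$. Put

$$\psi=\min\left\{1,\ L\sqrt{\frac{\log\bigl(e+T/(L\sqrt n)\bigr)}{n}}+\frac{L^2}{\log(1/\varepsilon)}\right\},$$

where the last term is zero if $\varepsilon=0$. With constants depending only on $V$ and $k$,

$$c\min\{\psi,T/n\}\le\mathfrak M(\varepsilon)\le C\psi.$$

In particular, $\mathfrak M(\varepsilon)\asymp\psi$ whenever $\psi\le T/n$.

The proof is in Appendix D. Fix $V,k,t$ and a small accuracy $\alpha$. If $\varepsilon\le e^{-C/\alpha}$, then $O(\alpha^{-2}\log T)$ samples suffice. If $\varepsilon\ge e^{-c/\alpha}$, every method needs $\Omega(T/\alpha)$ samples. Misspecification exponentially smaller than the desired accuracy already removes the logarithmic dependence on length.

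### 4.4 Connection to DDRO

Here $t=1/2$, and DDRO means the logistic objective without smoothing or KL regularization. For $0<a<1/2$, let $\mathcal H_a$ be the class of $k$-gram models with $2a\,p_{\rm ref}\le p\le2(1-a)p_{\rm ref}$. This class meets the bounded-ratio hypothesis of the DDRO theorem.

**Proposition 4.6.** Suppose that Assumption 3.1 holds with $t=1/2$ and $p^+\in\mathcal H_a$. The empirical DDRO minimizer $\hat p$ over $\mathcal H_a$ satisfies

$$\mathbb E\,\mathcal L_{\rm Breg}(\hat p)\le\frac{C\log(1/a)}{am}\sqrt{\frac{\log(2T/m)}n}.$$

See Appendix E. For the uniform reference and $a=2^{-1-N/2}$, the hard targets of Theorem 4.2 belong to $\mathcal H_a$. By (1), DDRO is minimax optimal on this class when $T\ge\max\{n,2k\}$, up to factors depending on $V$ and $k$. In this regime, no change of generator or algorithm improves its $n^{-1/2}$ rate.

Its misspecification term, however, can be large even for long context windows.

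**Theorem 4.7.** Let the reference be uniform on $\{\pm1\}^T$, $t=1/2$ and $0<\varepsilon\le1/2$. There is a target $p^+$, with $p^+<2p_{\rm ref}$ everywhere, that has the following properties.

1. A model $q$ with i.i.d. tokens satisfies $\mathrm{KL}(p^+\|q)\le\varepsilon$.
2. If $(k/T)\log(4T/k)\le c/\log(1/\varepsilon)$, then every $k$-gram model $p\le2p_{\rm ref}$ satisfies
$$\mathcal L_{\rm Breg}(p)\ge H^2(p,p^+)\ge\frac c{\log(1/\varepsilon)}.$$

The proof is in Appendix F. Since $p^-$ has full support, the population logistic loss is defined only for $p\le2p_{\rm ref}$. With infinite data, DDRO over any class of such $k$-gram models therefore has error at least $c/\log(1/\varepsilon)$. Maximum likelihood on the preferred data, over all $k$-gram models, has error at most $\varepsilon$. For fixed $\varepsilon$, the gap persists until the window covers a constant fraction of the response.

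## 5 Conclusion

For realizable $k$-gram models, the mixture assumption of DDRO describes a conjunctive annotator. With a uniform reference, balanced labels and long responses, it gives the optimal rate $\sqrt{V^k\log T/n}$. With $V$ and $k$ fixed, misspecification $\varepsilon$ then costs order $1/\log(1/\varepsilon)$.

Our upper bounds are useful when reference grams are not too rare. We have not treated generalization across prompts or the smoothed loss used in the DDRO experiments. A sharp rate for each individual reference, depending on all of its gram probabilities, remains open.

## Appendix A. Proof of Proposition 3.2

We use weight pushing, a standard operation on weighted automata (Mohri, 1997).

Suppose that $p^+$ is a $k$-gram model. For a context $u$ and token $v$, put $\rho_h(u,v)=p_h^+(v|u)/p_{{\rm ref},h}(v|u)$, with value zero when the denominator vanishes. Along any response, $\prod_h\rho_h\le1/t$.

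Let $M_h(u)$ be the maximum of $\prod_{j>h}\rho_j$ over continuations from context $u$ after position $h$. Thus $M_T=1$ and $M_0\le1/t$. If $u'$ is the context after appending $v$ to $u$, set

$$\kappa_{(h;uv)}=\frac{\rho_h(u,v)M_h(u')}{M_{h-1}(u)}\in[0,1],\qquad 0/0:=0.$$

If $\prod_h\rho_h>0$, the product of the $\kappa$'s telescopes to $\prod_h\rho_h/M_0$. Otherwise both products vanish. Multiplying the factors at position one by $tM_0\le1$ gives the representation.

Conversely, the representation makes $p^+=p_{\rm ref}\eta/t$ a product of functions of grams. After summing out $y_{>h}$, the factors before position $h$ cancel from the conditional law of $y_h$. What remains depends on the prefix only through its last $k-1$ tokens. ∎

## Appendix B. Proof of Theorem 4.1

Let $P_n$ be the empirical law of the preferred sample. Since $\mathrm{KL}(P_n\|p_\theta)\ge0$, the objective in (2) is at least $r^2\|\theta\|_1-\mathrm{KL}(P_n\|p_{\rm ref})$. Hence a minimizer exists.

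Let $\pi_e$ be the probability of $e$ under $p^+$. The Bernoulli divergence between $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. Chernoff's bound therefore gives

$$|\sqrt{\hat\pi_e}-\sqrt{\pi_e}|\le r\qquad\text{for all }e\in\mathcal E,$$

except with probability at most $2|\mathcal E|e^{-nr^2}\le\delta$. We work on this event. For $s\ge0$, define

$$J_s(\theta)=\sum_e(\sqrt{\pi_e}+s)^2\theta_e+\log Z(\theta)+\mathrm{KL}(p^+\|p_{\rm ref}).$$

Then $J_0(\theta)=\mathrm{KL}(p^+\|p_\theta)$. After adding the same constant, the objective in (2) lies between $J_0$ and $J_{2r}$. Consequently,

$$\mathrm{KL}(p^+\|p_{\hat\theta})\le\inf_{\theta\ge0}J_{2r}(\theta).\tag{3}$$

The true annotator may have many redundant checks, so we bound (3) using a comparator that varies with $s$. Take $\kappa$ from Proposition 3.2. For $K>0$, put $\theta^K_e=\min\{K,-\log\kappa_e\}$ and

$$W(s)=\min_{0\le\theta\le\theta^K}J_s(\theta).$$

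Every $\theta$ in this box has $Z(\theta)\ge\mathbb E_{p_{\rm ref}}\eta=t$. Also $p^+/p_{\theta^K}\le Z(\theta^K)/t$, so $W(0)\le\log(Z(\theta^K)/t)$. This tends to zero as $K\to\infty$.

Let $\theta$ attain $W(s)$, and write $\pi_e(\theta)$ for the probability of $e$ under $p_\theta$. A positive coordinate of $\theta$ can be decreased within the box. Optimality thus gives

$$\theta_e>0\quad\Longrightarrow\quad\partial_eJ_s(\theta)=(\sqrt{\pi_e}+s)^2-\pi_e(\theta)\le0.$$

By Lemma B.1,

$$\sum_e(\sqrt{\pi_e}+s)\theta_e\le\sum_e\sqrt{\pi_e(\theta)}\,\theta_e\le R:=\frac{1-t}{\sqrt{tm}}.$$

For $u>0$, it follows that

$$W(s+u)\le J_{s+u}(\theta)\le W(s)+2Ru+K|\mathcal E|u^2.$$

Summing over partitions of $[0,2r]$ with mesh tending to zero gives $W(2r)\le W(0)+4Rr$. Let $K\to\infty$ and apply (3). ∎

### B.1 Auxiliary lemma

**Lemma B.1.** For every $k$-gram reference and every $\theta\ge0$,

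$$\sum_e\sqrt{\mu_e\,\pi_e(\theta)}\;\theta_e\le\frac{1-Z(\theta)}{\sqrt{Z(\theta)}}.$$

*Proof.* Draw $y$ from the reference. Run independent checks on its grams, with pass probabilities $\kappa_e=e^{-\theta_e}$. All checks pass with probability $Z=Z(\theta)$.

Given that $e$ occurs, let $\alpha_e$ be the probability that all earlier checks pass, and $\beta_e$ the probability that all later checks pass. These events are conditionally independent because the reference is a $k$-gram model. Hence

$$\pi_e(\theta)=\mu_e\alpha_e\kappa_e\beta_e/Z.$$

Partitioning rejection by the first failed check, and then by the last, gives

$$\sum_e\mu_e\alpha_e(1-\kappa_e)=\sum_e\mu_e\beta_e(1-\kappa_e)=1-Z.$$

Since $x\le2\sinh(x/2)$ for $x\ge0$, we have $\sqrt{\kappa_e}\,\theta_e\le1-\kappa_e$. Therefore

$$\sum_e\sqrt{\mu_e\pi_e(\theta)}\,\theta_e\le Z^{-1/2}\sum_e\mu_e\frac{\alpha_e+\beta_e}{2}(1-\kappa_e)=\frac{1-Z}{\sqrt Z}.\qquad∎$$

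## Appendix C. Proofs of Theorem 4.2, Corollary 4.3 and Example 4.4

We use the standard facts collected in Lemma C.1.

**Proof of Theorem 4.2.** Divide the response into $B$ blocks of length $k$, leaving any remaining tokens uniform. Each block takes $N$ values. Any distribution with independent blocks is a $k$-gram model. Fix a set $A$ of $\lfloor N/2\rfloor$ block values.

Choose an integer $1\le g\le B/2$, and form $g$ disjoint groups of $M=\lfloor B/g\rfloor$ blocks. For each group and each value in $A$, select one block of that group. These selections form a word $\omega\in[M]^s$, where $s=g|A|\in[gN/3,gN/2]$. Let $S_j\subseteq A$ be the set of values that selected block $j$.

Define $b>0$ by

$$b^2=\min\left\{\frac14,\ \frac{L^2}{4g^2},\ \frac1g,\ \frac{N\log M}{1152\,n}\right\}.$$

Under $p_\omega$, the blocks are independent. Relative to uniform, block $j$ has density

$$1-b\ \text{ on }S_j,\qquad1\ \text{ on }A\setminus S_j,\qquad1+\frac{b|S_j|}{|A^c|}\ \text{ on }A^c.$$

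Since $\sum_j|S_j|=s$ and $bg\le L/2$,

$$t^{N/2}\le(1-b)^s\le\frac{p_\omega}{p_{\rm ref}}\le e^{bg}\le t^{-1/2}.$$

Thus $p_\omega\in\mathcal P_0$, with $\eta$ in the stated range.

Block $j$ has $\chi^2$ divergence at most $2b^2|S_j|/N$ from uniform. Hence

$$\chi^2(p_\omega\|p_{\rm ref})\le e^{gb^2}-1\le2gb^2.$$

Take the code in Lemma C.1(a), so that $\log J\ge gN\log M/18$. For distinct codewords, $\sum_j|S_j\triangle S_j'|\ge s/2$. Each differing entry contributes at least $b^2/(4N)$ to a squared block distance. Part (b) gives $H^2(p_\omega,p_{\omega'})\ge gb^2/48$.

Our choice of $b$ ensures $4ngb^2\le(\log J)/16$. Part (c) now yields

$$\mathfrak M(0)\ge c\,gb^2\ge c\min\left\{1,\frac{L^2}g,\frac{gN\log M}n\right\}.\tag{4}$$

It remains to choose $g$. Put

$$\nu=n/N,\qquad\ell=\log\Bigl(e+\frac B{L\sqrt\nu}\Bigr),\qquad g_0=L\sqrt{\nu/\ell},\qquad g=\min\{\lceil g_0\rceil,\lfloor B/2\rfloor\}.$$

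As $L\ge\log2$, we have $L^2/g\ge c\min\{1,L\sqrt{\ell/\nu}\}$. If $g=\lfloor B/2\rfloor$, the last entry in (4) is at least $cB/\nu$. Otherwise $g\ge g_0$. Since $x\mapsto x\log(e+B/x)$ is increasing,

$$g\log M\ge c\,g\log(e+B/g)\ge c\,g_0\log(e+B/g_0)\ge c\,g_0\ell.$$

The last entry in (4) is then at least $cL\sqrt{\ell/\nu}$. ∎

**Proof of Corollary 4.3.** Since $N\ge2^k$ and $B\ge T/(2k)$, we have $BN\ge T\ge n$ and $B\sqrt{N/n}\ge\sqrt T/3$. Theorem 4.2 gives the lower bound.

If $N\le n$, apply Theorem 4.1 with $\delta=1/n$, using $H^2\le2$ and $\log(2TNn)\le4\log T$. If $N>n$, the bound $H^2\le2$ suffices. ∎

**Proof of Example 4.4.** Use the vocabulary $\{a,z,u,w\}\cup[D]$. A response has $K$ rounds of three tokens. A round of type 1, 2 or 3 is respectively $aaa$, $uvw$ or $zzz$, where $v$ is uniform on $[D]$.

The first type is uniform. Between rounds, the type advances cyclically with probability $1/K$ and otherwise stays fixed. Every round has a uniform type, so this is a bigram model with $m=1/(3D)$.

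Let $\Omega$ consist of the responses with type sequence $1^i\,2\,3^{K-1-i}$, where $1\le i\le K-2$. There are $(K-2)D$ of them, each with reference probability at least $1/(3eK^2D)$. Every distribution on $\Omega$ is a bigram model: a token $a$ or $u$ and its position determine the past, and any other token and its position determine the future.

Pair the elements of $\Omega$, and give each pair the masses $(1\pm\frac12)/|\Omega|$ in either order. These distributions are at most $9eK\,p_{\rm ref}\le p_{\rm ref}/t$. Lemma C.1(a) selects $J$ of them with $\log J\ge cKD$ and pairwise squared Hellinger distances at least $c$.

A preferred sample has KL divergence at most $\log(3/2)$ from the uniform law on $\Omega$. An unpreferred sample has divergence at most $-\log(1-t)$ from the reference. The total is at most $n$, so Lemma C.1(c) applies when $n\le cKD$. ∎

### C.1 Auxiliary lemma

**Lemma C.1.**

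(a) For $M\ge2$ and $s\ge1$, there are $J\ge2$ words in $[M]^s$ with pairwise Hamming distances at least $s/4$ and $\log J\ge(s\log M)/6$.

(b) Product distributions satisfy $H^2(\bigotimes p_j,\bigotimes q_j)\ge\frac12\min\{1,\sum_jH^2(p_j,q_j)\}$.

(c) Suppose that $J\ge2$ targets have pairwise squared Hellinger distances at least $d$. If each of their data laws has KL divergence at most $(\log J)/16$ from one common law, the minimax risk is at least $d/16$. For $t\le1/2$, the divergence from $p_{\rm ref}^{\otimes2n}$ is at most $2n\chi^2(p^+\|p_{\rm ref})$.

*Proof.* Part (a) is the Gilbert–Varshamov bound: a ball of radius $s/4$ has at most $e^{0.563s}(M-1)^{s/4}$ points. Part (b) follows because the affinity $1-H^2/2$ is multiplicative.

For (c), every test has worst-case error at least $1/4$. This follows from Fano's inequality for $J\ge4$, and from Pinsker's inequality and a two-point comparison for $J=2,3$. Decoding an estimate to its nearest target can fail only when its squared error is at least $d/4$. Finally, $\mathrm{KL}\le\chi^2$ and $\chi^2(p^-\|p_{\rm ref})=(t/(1-t))^2\chi^2(p^+\|p_{\rm ref})$. ∎

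## Appendix D. Proof of Theorem 4.5

Constants in this proof may depend on $V$ and $k$.

**Upper bound.** We use the following result of Birgé (2006). For a finite set $\mathcal Q$ of distributions and $n$ i.i.d. samples from an arbitrary $p$, some estimator satisfies

$$\mathbb EH^2(\hat p,p)\le C\left(\min_{q\in\mathcal Q}H^2(p,q)+\frac{1+\log|\mathcal Q|}n\right).\tag{5}$$

Put $\ell=\log(e+T/(L\sqrt n))$ and $r=\max\{\sqrt{\ell/n},\,64L/\log(1/\varepsilon)\}$. If $r>1/8$, then $\psi\ge c$ and there is nothing to prove.

Otherwise, let $q$ be a $k$-gram model with $H^2(p^+,q)\le\varepsilon$. For $e=(h;uv)$, write

$$z_e=\sqrt{q_h(v|u)}-V^{-1/2}.\tag{6}$$

Round $z_e/r$ toward zero to an integer $j_e$. Lemma D.1 gives

$$\sum_e|j_e|\le s:=\lceil CL/r\rceil,\qquad\sum_e(z_e-rj_e)^2\le CLr.$$

For each $(h,u)$, the vector $(V^{-1/2}+rj_{(h;uv)})_v$ is nonnegative and nonzero. Normalize it to Euclidean length one and square its entries. This defines a $k$-gram model $q'$.

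Normalization at most doubles the distance to a unit vector. Moreover, the affinity of two autoregressive models is at least the product over positions of their smallest conditional affinities. Hence

$$H^2(q,q')\le\sum_h\max_uH^2\bigl(q_h(\cdot|u),q'_h(\cdot|u)\bigr)\le CLr.$$

Let $\mathcal Q$ contain all models obtainable in this way. Counting integer vectors of $\ell_1$ norm at most $s$ gives

$$\log|\mathcal Q|\le\log\binom{2TN+s}{s}\le\frac{CL}r\log(e+Tr/L)\le CL\sqrt{n\ell}.$$

For the last step, the preceding expression decreases in $r$, and its logarithm factor is at most $2\ell$ at $r=\sqrt{\ell/n}$. Now (5) bounds the risk by $C(\varepsilon+Lr)$. Together with $\varepsilon\le1/\log(1/\varepsilon)$ and $H^2\le2$, this proves the upper bound.

**Lower bound.** Theorem 4.2 supplies $c\min\{1,T/n,L\sqrt{\ell/n}\}$. For $\varepsilon>0$, choose

$$\rho^2=c_0\min\{1,T/n,L^2/\log(1/\varepsilon)\}$$

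with $c_0$ sufficiently small. Take the distributions $Q_\sigma$ and $P_\sigma\in\mathcal P_\varepsilon$ from Lemma D.2, with $\sigma$ in the binary code of length $T$ from Lemma C.1(a).

Each differing coordinate contributes at least $2\rho^2/(VT)$ in squared Hellinger distance. Lemma C.1(b) gives $H^2(Q_\sigma,Q_{\sigma'})\ge\rho^2/(4V)$. Therefore

$$H(P_\sigma,P_{\sigma'})\ge\frac\rho{2\sqrt V}-2\sqrt2\rho^2\ge\frac\rho{4\sqrt V}.$$

The data divergence is at most $4n\rho^2\le(\log J)/16$. Lemma C.1(c) gives risk at least $c\rho^2$. The larger of the two lower bounds is at least $c\min\{\psi,T/n\}$. ∎

### D.1 Auxiliary lemmas

Both lemmas assume a uniform reference and $t\le1/2$. The grouping in the first adapts the argument of Montgomery-Smith (1990) for Rademacher sums.

**Lemma D.1.** Suppose that $p^+\le p_{\rm ref}/t$, that $q$ is a $k$-gram model, and that $H^2(p^+,q)\le\varepsilon$. If $0<r\le1/8$ and $r\ge64L/\log(1/\varepsilon)$, then the numbers (6) satisfy

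$$\sum_e\min\{|z_e|,z_e^2/r\}\le392\,kN^3L.$$

*Proof.* We first record a way to extract a biased sign. Suppose that $\mathrm{TV}(Q,U)=\tau\ge a>0$, and choose $A$ with $Q(A)-U(A)=\tau$. A random sign with conditional mean $(a/\tau)(\mathbf 1_A-U(A))$ has mean zero under $U$ and mean $a$ under $Q$. For $a=0$, use a fair sign.

*Step 1: independent signs.* Put $a_h=\max_{e\text{ at }h}|z_e|/(2N)$ and $i=\min\{h,k\}$. Fix any prefix of length $h-i$. Let $\tau$ be the total variation distance from uniform of the next $i$ tokens generated by the tables of $q$.

Comparing the probabilities of $u$ and $uv$ with their uniform values gives

$$V^{-(i-1)}|q_h(v|u)-1/V|\le2\tau.$$

Since $|z_{(h;uv)}|\le\sqrt V\,|q_h(v|u)-1/V|$, we obtain $\tau\ge a_h$ for every prefix.

Fix a residue class of $h$ modulo $k$. Its grams occupy disjoint blocks. Extract one sign from each, using the preceding prefix to choose the extraction rule. The conditional means do not depend on the past. The signs are therefore independent and fair under $p_{\rm ref}$, and independent with means $a_h$ under $q$.

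*Step 2: grouping.* Let $S=\sum_h\min\{a_h,a_h^2/r\}$ over this residue class. Greedily group the signs with $a_h<r$ so that each group has $r^2\le\|a\|_2^2<2r^2$. The leftover signs contribute at most $r$ to $S$.

For one group and independent fair signs $\xi_h$, let $X=\prod_h(1+a_h\xi_h)-1$. Khintchine's inequality and orthogonality give

$$\mathbb E|X|\ge\mathbb E|\langle a,\xi\rangle|-\|X-\langle a,\xi\rangle\|_2\ge\frac{\|a\|_2}{\sqrt3}-\|a\|_2^2\ge\frac r4.$$

The group thus has total variation distance at least $r/8$ from uniform. Replace it by one extracted sign of mean $r/8$. Together with the ungrouped signs having $a_h\ge r$, we obtain independent signs with means $b_i\in[r/8,1]$ and $\sum_ib_i\ge(S-1)/16$.

*Step 3: a rare event.* Suppose that $\sum_ib_i\ge6L$. Select signs until their total mean first reaches $6L$. The total is at most $6L+1\le8L$, so their number $j$ satisfies $j\le64L/r\le\log(1/\varepsilon)$.

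The event that all selected signs are positive has probability $2^{-j}$ under the reference, and hence at most $2^{-j}/t$ under $p^+$. Under $q$, its probability is

$$2^{-j}\prod_i(1+b_i)\ge2^{-j}e^{3L}\ge4\cdot2^{-j}/t.$$

Data processing gives $H^2(p^+,q)\ge2^{-j}/t>\varepsilon$, a contradiction. Thus $S\le96L+1\le98L$.

There are $k$ residue classes and at most $N$ grams per position. Each gram contributes at most $4N^2\min\{a_h,a_h^2/r\}$, which proves the lemma. ∎

**Lemma D.2.** Let $\xi:\mathcal V\to\{-1,0,1\}$ equal $1$ on one token, $-1$ on another, and zero elsewhere. For $\sigma\in\{\pm1\}^T$, define

$$Q_\sigma(y)=p_{\rm ref}(y)\prod_h\Bigl(1+\frac\rho{\sqrt T}\sigma_h\xi(y_h)\Bigr).$$

There is an absolute $\rho_0>0$ with the following property. If $0<\varepsilon\le1/2$, $0<\rho\le\rho_0$ and $\rho^2\le L^2/(64\log(1/\varepsilon))$, then some distribution $P_\sigma$ satisfies

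$$P_\sigma<p_{\rm ref}/t,\qquad\mathrm{KL}(P_\sigma\|Q_\sigma)\le\min\{\varepsilon,2\rho^4\},\qquad\chi^2(P_\sigma\|p_{\rm ref})\le2\rho^2.$$

*Proof.* Put $\Lambda=(\rho/\sqrt T)\sum_h\sigma_h\xi(y_h)$. Then $Q_\sigma\le e^\Lambda p_{\rm ref}$. For small $\rho_0$, we have $\mathbb E_{Q_\sigma}\Lambda\le\rho^2\le L/4$, and Hoeffding's inequality gives

$$\zeta:=Q_\sigma(\Lambda>L/2)\le e^{-L^2/(32\rho^2)}\le\min\{\varepsilon^2,\rho^4\}.$$

Let $P_\sigma$ be $Q_\sigma$ conditioned on $\Lambda\le L/2$. The three claims follow from

$$\frac{P_\sigma}{p_{\rm ref}}\le\frac43t^{-1/2}<\frac1t,\qquad\mathrm{KL}(P_\sigma\|Q_\sigma)=-\log(1-\zeta)\le2\zeta,\qquad1+\chi^2(P_\sigma\|p_{\rm ref})\le\frac{e^{\rho^2}}{(1-\zeta)^2}.\qquad∎$$

## Appendix E. Proof of Proposition 4.6

By Proposition 3.2, every $p\in\mathcal H_a$ has $p/(2p_{\rm ref})=e^{-\theta(y)}$ for some $\theta\ge0$. Moreover,

$$m\|\theta\|_1\le\sum_e\mu_e\theta_e=\mathbb E_{p_{\rm ref}}\theta(y)\le\log(1/a).$$

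The preferred and unpreferred logistic losses are $\theta(y)$ and $-\log(1-e^{-\theta(y)})$. Both are $(1/a)$-Lipschitz in $\theta(y)$ on the allowed range.

By Massart's lemma, linear combinations of gram indicators with $\|\theta\|_1\le R$ have Rademacher complexity at most $R\sqrt{2\log(2|\mathcal E|)/n}$. Symmetrization and contraction, applied to each sample with $R=\log(1/a)/m$, bound the expected excess loss as claimed. ∎

## Appendix F. Proof of Theorem 4.7

Take $\rho^2=c_0/\log(1/\varepsilon)$ with $c_0$ small. Apply Lemma D.2 with $\xi(v)=v$ and $\sigma=(1,\dots,1)$, and set $q=Q_\sigma$ and $p^+=P_\sigma$. This proves the first assertion and gives $H(p^+,q)\le\sqrt2\rho^2\le\rho/12$.

Let $Y=T^{-1/2}\sum_hy_h$. Then $\mathbb E_qY=\rho$ and $\mathbb E_qY^2\le2$. For a $k$-gram model $p\le2p_{\rm ref}$, we have $\mathbb E_pY^2\le2$. Lemma F.1 gives $\mathbb E_pY\le\rho/2$ whenever $(k/T)\log(4T/k)\le\rho^2/128$. By Cauchy–Schwarz,

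$$\frac\rho2\le\mathbb E_qY-\mathbb E_pY\le H(p,q)\sqrt{2\mathbb E_qY^2+2\mathbb E_pY^2}\le3H(p,q).$$

Hence $H(p,p^+)\ge\rho/12$. Inequality (1) completes the proof. ∎

### F.1 Auxiliary lemma

The counting argument below resembles the average-sensitivity bound for bounded-width formulas (Boppana, 1997).

**Lemma F.1.** For the uniform reference on $\{\pm1\}^T$, every $k$-gram model $p\le2p_{\rm ref}$ satisfies

$$\mathbb E_p\sum_hy_h\le4\sqrt{2k\log(4T/k)}.$$

*Proof.* Write $\eta=p/(2p_{\rm ref})$ as a noisy AND. Divide the positions into $\lceil T/k\rceil$ consecutive blocks of length $k$, except possibly the last. For a block $I$, let $S_I=\sum_{h\in I}y_h$, and let $\eta_I$ be the product of the factors whose grams do not meet $I$.

Given $y$, the difference $D_I=\eta_I-\eta$ is the probability that some check fails and every failed gram meets $I$. Each gram meets at most two blocks, so $D_I\ge0$ and $\sum_ID_I\le2$.

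Under the reference, $\eta_I$ is independent of the centered variable $S_I$. Therefore

$$\mathbb E_p\sum_hy_h=-2\sum_I\mathbb E_{p_{\rm ref}}[D_IS_I]\le4\,\mathbb E_{p_{\rm ref}}\max_I|S_I|\le4\sqrt{2k\log(2\lceil T/k\rceil)},$$

by the maximal inequality for sub-Gaussian variables. Finally, $\lceil T/k\rceil\le2T/k$. ∎
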